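\documentclass[10pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\barM}{\overline{M}}
\newcommand{\tildeM}{\widetilde{M}}
\newcommand{\tildeB}{\widetilde{B}}

\begin{document}

\title{Cache-Oblivious VAT-Algorithms by Counting Prefixes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The VAT-model (virtual address translation model) charges for cache faults on the translation tree as well as on the data; the EM-model (external memory model) charges for the latter only. Jurkiewicz, Mehlhorn, and Nicholson proved that an algorithm of EM-cost $C(M,B,n)$ has VAT-cost at most $4d\,C(M/4,dB,n)$ under optimal replacement. Here $d$ is the height of the tree, and the tall cache assumption of the algorithm must hold for cache size $M/4$ and block size $dB$. We simplify their proof and keep its constants. The simulation is theirs, but the layer-by-layer estimate, the geometric series, and the partition of the cache are no longer needed.
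\end{abstract}

\section{Introduction}

A program names its data by virtual addresses, and the processor finds the data by walking down a translation tree of some height $d$. The nodes of this tree live in memory and compete with the data for space in the cache. The EM-model ignores them. The VAT-model of Jurkiewicz and Mehlhorn~\cite{JM13} does not, and so an access that costs one fault in the first model can cost $d$ faults in the second.

Algorithms with good locality should escape this penalty. For cache-oblivious algorithms~\cite{FLPR12} that work without a tall cache, a transfer of bounds between the two models was given in~\cite{JM13}. Jurkiewicz, Mehlhorn, and Nicholson~\cite{JMN14} then covered tall caches as well. Suppose that an algorithm causes at most $C(\tildeM,\tildeB,n)$ faults on every EM-machine whose cache size $\tildeM$ and block size $\tildeB$ satisfy $\tildeM\ge g(\tildeB)$. Their main theorem says that it causes at most $4d\,C(M/4,dB,n)$ faults on a VAT-machine with optimal replacement, if a page holds $B$ items and the cache holds $M\ge 4g(dB)$ items.

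Their leading application is funnel sort. Its EM-cost is $O(1+(n/\tildeB)(1+\log_{\tildeM}n))$ if $\tildeM\ge\gamma\tildeB^2$ for a suitable constant $\gamma$~\cite{FLPR12}. Substituting this bound gives the following.

\begin{theorem}[cf.~\cite{JMN14}]
If $M\ge4\gamma(dB)^2$, funnel sort causes $O(d+(n/B)(1+\log_{M/4}n))$ faults on a VAT-machine with optimal replacement.
\end{theorem}

We give a simpler proof of the main theorem; see Theorem~\ref{thm:main}. The proof in~\cite{JMN14} is the only earlier one that we know of. It lets the VAT-machine imitate an EM-machine whose blocks are $d$ pages long. It divides the cache into a part for data and a part for internal nodes, estimates the number of nodes above a block separately for each layer of the tree, and adds the estimates by means of a geometric series in the fan-out. That proof is already short, and we retain its idea of imitation. What we simplify is the count. We write nodes as strings and observe that a node needed by a block is
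\begin{quote}
a prefix of the first or the last page of the block, or else a page in between, possibly with a suffix $10\ldots0$ removed.
\end{quote}
The bound $2(d+1)+2(d-1)=4d$ can be read off from this description. There are no layers to estimate and no series to sum. Data pages and internal nodes are counted together, and the cache stays in one piece.

The ingredients of this observation are classical. Separating two boundary paths from the subtrees between them is the textbook analysis of a one-dimensional range query~\cite[Section~5.1]{BCKO08}. Padding the name of a node with $10\ldots0$ is how one obtains the inorder numbering of a complete binary tree, which is used for lowest common ancestors in~\cite{HT84,SV88}. Our contribution is only their use here. The proof of Theorem~\ref{thm:main} relies on no cited result.

\section{The EM-Model}

The memory of an EM-machine is divided into blocks of $\tildeB$ consecutive items. Its cache has room for $\lfloor\tildeM/\tildeB\rfloor\ge1$ blocks and is initially empty. An item can be accessed only while its block is in the cache, and each loading of a block is a \emph{fault}.

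A bound on the number of faults may come with a tallness condition $\tildeM\ge g(\tildeB)$, where $g:\N\to\N$ is arbitrary. An algorithm is \emph{cache-oblivious} if its code mentions neither $\tildeM$ nor $\tildeB$. Its sequence of accesses is then the same on all machines.

\section{The VAT-Model}

We use the model of~\cite{JM13,JMN14}. A page has $P$ addressable units and the cache has $\barM$. An item occupies $a\ge1$ units; we put $B=P/a$ and $M=\barM/a$.

The translation tree is the complete tree of fan-out $K\ge2$ and height $d\ge1$, and all addresses of the program are smaller than $K^dP$.\footnote{The theorems of~\cite{JMN14} write the height as $d=\log_K(n/P)$, which is its value for an address range of size $n$. We need no relation between $d$ and the input size $n$.} We identify its \emph{nodes} with the strings of length at most $d$ over $\{0,\ldots,K-1\}$. The root is the empty string. The strings of length $d$ are the data \emph{pages}, and we order them as numbers in base $K$. Address $u$ lies in page $\lfloor u/P\rfloor$. Its \emph{translation path} consists of the $d+1$ prefixes of this page, including the root and the page itself.

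The cache has room for $\lfloor\barM/P\rfloor=\lfloor M/B\rfloor$ nodes. It always contains the root, and initially nothing else. An access visits the nodes of its translation path in order, and a node must be in the cache when it is visited. Each loading of a node is a fault. Optimal replacement minimizes the number of faults for the given sequence of accesses.

\section{EM-Blocks as Sets of Nodes}

For a set $I$ of addresses, let $N(I)$ be the union of their translation paths. If $I$ is an interval, only its two ends are expensive: every page in between pays for itself and for at most one further node.

\begin{lemma}\label{lem:count}
If $I$ is a nonempty interval of at most $dP$ addresses, then $|N(I)|\le4d$.
\end{lemma}

\begin{proof}
Let $x$ and $z$ be the first and the last page that $I$ meets, and call the pages strictly between them \emph{inner}. There are at most $d-1$ inner pages, since their addresses form a proper subset of $I$.

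Suppose that $w\in N(I)$ is a prefix of neither $x$ nor $z$. The pages with prefix $w$ form an interval that meets $[x,z]$ and avoids $x$ and $z$, so all of them are inner. Hence $w$ is an inner page, or it is obtained from the inner page $w10\ldots0$ by deleting the last nonzero digit and any zeros after it. Thus $x$ and $z$ account for $d+1$ nodes each and every inner page for at most two, and $|N(I)|\le2(d+1)+2(d-1)=4d$.
\end{proof}

For example, take $K=2$, $d=5$, and the five pages from $x=01111$ to $z=10011$. Apart from the prefixes of $x$ and $z$, their paths contain the inner pages $10000$, $10001$, $10010$ and the node $1000$, which is obtained from $10001$.

\section{Cache-Oblivious VAT-Algorithms}

We can now prove the main theorem of~\cite{JMN14}.

\begin{theorem}[{\cite[Theorem~3]{JMN14}}]\label{thm:main}
Suppose that, on inputs of size $n$, an algorithm causes at most $C(\tildeM,\tildeB,n)$ faults in the EM-model whenever $\tildeM\ge g(\tildeB)$. Consider a VAT-machine with tree height $d$, cache size $\barM=aM$, page size $P=aB$, and optimal replacement. If $M/4\ge g(dB)$, the algorithm causes at most
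\[ 4d\,C(M/4,\,dB,\,n) \]
faults on this machine.
\end{theorem}

\begin{proof}
Run the algorithm on the EM-machine with cache size $M/4$ and block size $dB$. Let the VAT-machine follow this run and keep in its cache the union $U$ of the sets $N(I)$ over all blocks $I$ in the EM-cache (only the root if there is no such block). Then every access finds its whole translation path in the cache.

A block spans $dP$ addresses, so $|N(I)|\le4d$ by Lemma~\ref{lem:count}. The EM-cache holds at most $M/(4dB)$ blocks; hence $|U|\le M/B$, and $U$ fits. Nodes enter $U$ only at the at most $C(M/4,dB,n)$ faults of the EM-machine, and at most $4d$ enter each time. Optimal replacement does at least as well.
\end{proof}

An algorithm that does refer to $\tildeM$ and $\tildeB$ is run with the values $M/4$ and $dB$. The same proof therefore gives the cache-aware version~\cite[Theorem~2]{JMN14}.

As in~\cite{JMN14}, the strategy in the proof loads nodes before they are needed. The bound also holds if this is forbidden. Load a missing node when it is visited, and if the cache is full, evict a node outside $U$. There is one, because $U$ fits into the cache and contains the missing node. A node is now loaded at most once for each time that it enters $U$.

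Every proof of Theorem~\ref{thm:main} must establish the count of Lemma~\ref{lem:count} for EM-blocks, since the theorem implies it. Indeed, take $M=4dB$, $g(\tildeB)=\tildeB$, and a program that scans a single block $I$ over and over. It causes one EM-fault, and hence at most $4d$ VAT-faults however many scans it makes. So some scan is free of faults, and $N(I)$ fits into a cache of $4d$ nodes.

\section{Conclusion}

Under optimal replacement and the tallness condition $M\ge4g(dB)$, the bound $4d\,C(M/4,dB,n)$ rests on a single count: a block needs two translation paths, and at most two nodes for each page between them.

\begin{thebibliography}{BCKO08}

\bibitem[BCKO08]{BCKO08}
M.~de Berg, O.~Cheong, M.~van Kreveld, and M.~Overmars.
\newblock \emph{Computational Geometry: Algorithms and Applications}.
\newblock Springer, third edition, 2008.

\bibitem[FLPR12]{FLPR12}
M.~Frigo, C.~E. Leiserson, H.~Prokop, and S.~Ramachandran.
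\newblock Cache-oblivious algorithms.
\newblock \emph{ACM Transactions on Algorithms}, 8(1):4:1--4:22, 2012.

\bibitem[HT84]{HT84}
D.~Harel and R.~E. Tarjan.
\newblock Fast algorithms for finding nearest common ancestors.
\newblock \emph{SIAM Journal on Computing}, 13(2):338--355, 1984.

\bibitem[JM13]{JM13}
T.~Jurkiewicz and K.~Mehlhorn.
\newblock The cost of address translation.
\newblock In \emph{ALENEX}, pages 148--162, 2013.
\newblock Full version: On a model of virtual address translation, arXiv:1212.0703.

\bibitem[JMN14]{JMN14}
T.~Jurkiewicz, K.~Mehlhorn, and P.~Nicholson.
\newblock Cache-oblivious VAT-algorithms.
\newblock arXiv:1404.3577, 2014.

\bibitem[SV88]{SV88}
B.~Schieber and U.~Vishkin.
\newblock On finding lowest common ancestors: Simplification and parallelization.
\newblock \emph{SIAM Journal on Computing}, 17(6):1253--1262, 1988.

\end{thebibliography}

\end{document}
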